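# A SHORT CONVERGENCE PROOF FOR A NONMONOTONE LEVENBERG–MARQUARDT METHOD IN QUADRATIC EIGENVALUE ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short proofs are given of the two convergence theorems of Anis, Abdelkader and Mostafa for their nonmonotone Levenberg–Marquardt method for quadratic eigenvalue assignment. Suppose that the initial level set is compact, the residual is Lipschitz on it, and the gradient of the objective is locally Lipschitz around it. Then the gradients at the iterates tend to zero. If, in addition, the iterates converge to a zero of the residual at which the Jacobian has full row rank, then they converge quadratically. Each theorem needs one lemma. The original positive definiteness assumption is not used, and Lipschitz continuity of the Jacobian near the limit is proved rather than assumed.

2020 *Mathematics Subject Classification.* 65K05, 90C30, 93B55.
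*Key words and phrases.* quadratic eigenvalue assignment, Levenberg–Marquardt method, nonmonotone line search.

## 1. Introduction

Let a vibrating structure be modelled by

$$M\ddot x(t)+D\dot x(t)+Nx(t)=Bu(t),$$

with $M,D,N\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$ and $M$ invertible. The feedback $u=K_1\dot x+K_2x$ produces a first-order system with matrix

$$A_c(\kappa)=A+\hat BK,\qquad A=\begin{bmatrix}0&I\\-M^{-1}N&-M^{-1}D\end{bmatrix},\qquad \hat B=\begin{bmatrix}0\\M^{-1}B\end{bmatrix},$$

where $K=[K_2\ K_1]$, $\kappa=\operatorname{vec}K\in\mathbb R^m$ and $m=2np$. Fix a labelling $\lambda_1(\kappa),\dots,\lambda_{2n}(\kappa)$ of the eigenvalues of $A_c(\kappa)$. The quadratic eigenvalue assignment problem (QEAP) asks for a gain that moves them to a prescribed self-conjugate list $\hat\lambda_1,\dots,\hat\lambda_{2n}$. Its least-squares form is

$$\min_{\kappa\in\mathbb R^m} f(\kappa)=\tfrac12\|r(\kappa)\|^2,\qquad r(\kappa)=\big(\lambda_i(\kappa)-\hat\lambda_i\big)_{i=1}^{2n}\in\mathbb C^{2n}. \tag{1}$$

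Anis, Abdelkader and Mostafa [2] solve (1) by a Levenberg–Marquardt (LM) method. Their main result has a global part [2, Theorem 3.1] and a local superlinear/quadratic part [2, Theorem 4.2]. Their analysis passes through eleven lemmas. Here both parts are proved from two lemmas and under fewer assumptions, with no Cauchy decrease estimate and no semismooth calculus.

The global proof starts from the convergence of the values $f(\kappa_k)$. If their limit is zero, the gradients tend to zero at once. If it is positive, a single inequality controls both the LM parameter and the step length. The local proof shows that the hypotheses force the limiting eigenvalues to be simple, which reduces the rate to a short computation with a smooth residual.

Several of the ingredients come from earlier work. The averaged reference value is due to Zhang and Hager [13], and the argument of Lemma 2.1 appears, for proximal gradient methods, in De Marchi [4, Lemmas 4.2 and 4.3]. The update of the LM parameter goes back to Fan [6]. An LM method with a nonmonotone trust region and a line search was studied for complementarity problems in [5].

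The global analyses closest to ours concern monotone LM methods without a line search. Bergou, Diouane and Kungurtsev [3] proceed through a complexity bound. Adachi, Okuno and Takeda [1] already distinguish vanishing from nonvanishing residuals, and observe that the parameter stays bounded in the latter case when the gradient is Lipschitz.

For smooth residuals, quadratic rates at nonisolated solutions are known from Walker and Watson [11] for Newton-type iterations. For LM iterations under an error bound they are known from Yamashita and Fukushima [12] and Fan and Yuan [7]. Our local computation follows the pattern of those works.

Section 2 recalls the method. Sections 3 and 4 prove the global and the local theorem. Section 4 closes with an example showing that the local theorem fails for general semismooth residuals, so that some use of the eigenvalue structure is necessary.

**Notations.** Vector norms are Euclidean, and $\|J\|$ is the maximum of $\|Jd\|$ over real unit vectors $d$. The superscript $*$ is the conjugate transpose. We abbreviate $f_k=f(\kappa_k)$, $r_k=r(\kappa_k)$, and so on.

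### 1.1. Preliminaries

Let $\mathcal D$ be the set on which $f$ is differentiable, and put

$$\Omega=\{\kappa\in\mathcal D: f(\kappa)\le f(\kappa_0)\}.$$

If $r$ is Lipschitz near $\kappa$, then $\partial_Br(\kappa)$ denotes the set of limits of Jacobians of $r$ along sequences tending to $\kappa$. It is nonempty by Rademacher's theorem. A semismooth map is locally Lipschitz by definition, and this is the only consequence of semismoothness that we need.

Besides Taylor's formula and the implicit function theorem, we use the fact that a simple eigenvalue depends analytically on the entries of the matrix.

### 1.2. Required derivatives

Write $J(\kappa)\in\mathbb C^{2n\times m}$ for the Jacobian of $r$. At a point where $r$ is only locally Lipschitz, $J(\kappa)$ may be any element of $\partial_Br(\kappa)$. The gradient and the Gauss–Newton matrix are

$$g=\nabla f=\operatorname{Re}(J^*r),\qquad H=\operatorname{Re}(J^*J).$$

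Wherever $g$ is continuous, the first formula extends to every $J\in\partial_Br$ by taking limits. No explicit expression for $J$ is required.

## 2. Levenberg–Marquardt method for QEAP

The following is Algorithm 2.1 of [2], with the stopping test omitted.

**Algorithm 2.1.** Fix $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $0\le\zeta_{\min}\le\zeta_{\max}<1$ and $\delta,\sigma\in(0,1)$. Start from $\kappa_0$ with $\beta_0=\mu_0>\bar\mu>0$, $\Gamma_0=f_0$ and $E_0=1$. For $k=0,1,2,\dots$:

1. Find $d_k$ from
$$(H_k+\mu_kI)d_k=-g_k. \tag{2}$$

2. Put $\rho_k=ared_k/pred_k$, where
$$ared_k=\Gamma_k-f(\kappa_k+d_k),\qquad pred_k=-g_k^Td_k-\tfrac12d_k^TH_kd_k.$$

3. If $\rho_k\ge\eta_1$, put $\alpha_k=1$. Otherwise let $\alpha_k$ be the largest $t\in\{1,\sigma,\sigma^2,\dots\}$ such that
$$f(\kappa_k+td_k)\le\Gamma_k+\delta t\,g_k^Td_k. \tag{3}$$
Put $\kappa_{k+1}=\kappa_k+\alpha_kd_k$.

4. Put $\mu_{k+1}=\beta_{k+1}\|r_{k+1}\|$, where
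$$\beta_{k+1}=\begin{cases}\gamma_2\beta_k,&\rho_k\le\eta_1,\\ \beta_k,&\eta_1<\rho_k<\eta_2,\\ \max\{\gamma_1\beta_k,\bar\mu\},&\rho_k\ge\eta_2.\end{cases}$$

5. Pick $\zeta_k\in[\zeta_{\min},\zeta_{\max}]$ and put
$$E_{k+1}=\zeta_kE_k+1,\qquad \Gamma_{k+1}=(\zeta_kE_k\Gamma_k+f_{k+1})/E_{k+1}.$$

As in [2], we consider an infinite run, so that $g_k$ exists and is nonzero for every $k$. Then $r_k\ne0$, $\beta_k\ge\bar\mu$ and $\mu_k>0$.

All estimates are expressed through $q_k=-g_k^Td_k$. By (2),

$$q_k=\|J_kd_k\|^2+\mu_k\|d_k\|^2>0,\qquad \tfrac12q_k\le pred_k\le q_k. \tag{4}$$

Since the eigenvalues of $H_k+\mu_kI$ lie in $[\mu_k,\|J_k\|^2+\mu_k]$, we also have

$$\mu_k\|d_k\|\le\|g_k\|,\qquad \|g_k\|^2\le(\|J_k\|^2+\mu_k)\,q_k. \tag{5}$$

**Lemma 2.1.** *For every $k$ we have $f_{k+1}\le\Gamma_{k+1}<\Gamma_k$. The sequences $\{f_k\}$ and $\{\Gamma_k\}$ converge to the same limit, and $\alpha_kq_k\to0$.*

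*Proof.* Put $\gamma=\min\{\eta_1/2,\delta\}$. In either branch of Step 3, (4) and Step 5 give

$$0<\gamma\alpha_kq_k\le\Gamma_k-f_{k+1}=E_{k+1}(\Gamma_k-\Gamma_{k+1}). \tag{6}$$

By induction, $1\le E_k\le1/(1-\zeta_{\max})$. Hence $0\le f_{k+1}\le\Gamma_{k+1}<\Gamma_k$. So $\{\Gamma_k\}$ converges, and every term of (6) tends to zero. □

In particular, each iteration begins with $f_k\le\Gamma_k$ and a descent direction $d_k$, so the backtracking in Step 3 is finite.

## 3. Global convergence

**Assumption 3.1.**

(i) *The set $\Omega$ is compact.*

(ii) *Every point of $\Omega$ has a neighborhood on which $g$ is defined and Lipschitz.*

(iii) *The residual $r$ is Lipschitz on $\Omega$, with constant $L$.*

This follows from [2, Assumption 3.1], which asks in (ii) that $g$ be semismooth and contains the further condition $d_k^TJ_k^TJ_kd_k\ge\nu_1\|d_k\|^2$.

By (ii), a point of $\Omega$ at which $f<f_0$ is an interior point of $\Omega$. By Lemma 2.1 this applies to every $\kappa_k$ with $k\ge1$. Hence (iii) gives $\|J_k\|\le L$ for $k\ge1$.

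**Theorem 3.1.** *Under Assumption 3.1, the iterates of Algorithm 2.1 satisfy $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* By Lemma 2.1, $\|r_k\|$ converges. If the limit is zero, then $\|g_k\|\le L\|r_k\|\to0$. We may therefore assume that $b=\inf_k\|r_k\|>0$.

By compactness there are $G,\ell,\tau>0$ such that $\|g\|\le G$ on $\Omega$ and $g$ is $\ell$-Lipschitz on every closed ball of radius $\tau$ centered in $\Omega$. Put

$$\theta=\max\{\eta_2,\delta\},\qquad c=\min\{\tau/G,\ 2(1-\theta)/\ell\}.$$

If $0<t\le c\mu_k$, then $\|td_k\|\le\tau$ by (5). Taylor's formula, $f_k\le\Gamma_k$ and $\mu_k\|d_k\|^2\le q_k$ then give

$$f(\kappa_k+td_k)\le f_k-tq_k+\tfrac12\ell t^2\|d_k\|^2\le\Gamma_k-\theta tq_k\qquad(0<t\le c\mu_k). \tag{7}$$

Let $k\ge1$. If $\beta_k\ge1/(cb)$, then (7) applies with $t=1$. By (4) it gives $\rho_k\ge\eta_2$, and so $\beta_{k+1}\le\beta_k$. Otherwise $\beta_{k+1}\le\gamma_2/(cb)$. Thus $\{\beta_k\}$ is bounded, and so is $\{\mu_k\}$.

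Inequality (7) also shows that every $t\in(0,c\mu_k]$ passes the test (3). Since $\mu_k\ge\bar\mu b$, it follows that $\alpha_k\ge\min\{1,\sigma c\bar\mu b\}$. Lemma 2.1 now yields $q_k\to0$, and (5) yields $\|g_k\|^2\le(L^2+\mu_k)q_k\to0$. □

## 4. Local convergence

Suppose now that Assumption 3.1 holds and that $\kappa_k\to\kappa_*$. Then $\kappa_*\in\Omega$ and $f(\kappa_*)<f_0$. So $\kappa_*$ is an interior point of $\Omega$, and $r$ is Lipschitz near it.

**Assumption 4.1.** *The limit is a solution, that is, $r(\kappa_*)=0$, and some element of $\partial_Br(\kappa_*)$ has full row rank.*

In [2] the rank condition is imposed on every $J(\kappa_*)$. The word "solution" has the same meaning in the proofs of [2]; see also Remark 1.

The next lemma combines the rank test of Hautus [8] with the classical square-root splitting of a Jordan block [9]. For the assignment of Jordan structures by feedback and the resulting conditioning, see Mehrmann and Xu [10].

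**Lemma 4.1.** *If $r$ is Lipschitz near $\kappa_*$ and some element of $\partial_Br(\kappa_*)$ has full row rank, then every eigenvalue of $C=A_c(\kappa_*)$ is simple.*

*Proof.* Let $\lambda$ be an eigenvalue of $C$. We first show that

$$\operatorname{rank}\,[\,C-\lambda I\quad \hat B\,]=2n. \tag{8}$$

Otherwise a left null vector of this matrix shows that $\lambda$ is an eigenvalue of every $A_c(\kappa)$. Let $r$ be differentiable at $\kappa$, and let $v\in\mathbb R^m$. Some index $i$ satisfies $\lambda_i(\kappa+tv)=\lambda$ along a sequence $t\downarrow0$, so $(J(\kappa)v)_i=0$. Since $\mathbb R^m$ is not a finite union of proper subspaces, $J(\kappa)$ has a zero row. Hence no limit of Jacobians has full row rank, contrary to the hypothesis.

Now suppose that $\lambda$ is multiple. Let $\mathbb F=\mathbb R$ if $\lambda$ is real and $\mathbb F=\mathbb C$ otherwise. For real parameters $a,t$ consider the equation

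$$(C+\hat B\Delta)W-W\begin{bmatrix}\lambda&a\\t&\lambda\end{bmatrix}=0,\qquad W\in\mathbb F^{2n\times2},\quad \Delta\in\mathbb R^{p\times2n}. \tag{9}$$

Two independent eigenvectors, or a Jordan chain of length two, give a solution $(W,\Delta)=(V,0)$ at $(a,t)=(a_0,0)$. Here $a_0\in\{0,1\}$ and $V=[v_1\ v_2]$ has rank two. At this solution, the derivative of (9) with respect to $(W,\Delta)$ is

$$([y_1\ y_2],\Delta)\mapsto\big[\,(C-\lambda I)y_1+\hat B\Delta v_1,\ \ (C-\lambda I)y_2+\hat B\Delta v_2-a_0y_1\,\big].$$

The vectors $\Delta v_1,\Delta v_2\in\mathbb F^p$ can be prescribed freely with $\Delta$ real. For nonreal $\lambda$ this holds because $V$ and $\bar V$ belong to different generalized eigenspaces, so that $[\operatorname{Re}V\ \operatorname{Im}V]$ has rank four. Applying (8) to the first column and then to the second, we see that the derivative is onto.

By the implicit function theorem, (9) has a smooth family of solutions through $(V,0)$ for $(a,t)$ near $(a_0,0)$, with $W$ of rank two. Fix $a>0$ close to $a_0$. For small $t>0$, the matrix $C+\hat B\Delta(a,t)$ has the eigenvalue $\lambda+\sqrt{at}$. Its distance from the spectrum of $C+\hat B\Delta(a,0)$, a finite set containing $\lambda$, is $\sqrt{at}$. But $\Delta(a,t)-\Delta(a,0)=O(t)$, which contradicts the Lipschitz continuity of $r$ near $\kappa_*$. □

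The following theorem contains both the superlinear and the quadratic assertion of [2, Theorem 4.2].

**Theorem 4.2.** *Let the iterates of Algorithm 2.1 converge to $\kappa_*$, and let Assumptions 3.1 and 4.1 hold. Then*

$$\|\kappa_{k+1}-\kappa_*\|=O(\|\kappa_k-\kappa_*\|^2).$$

*Proof.* Near $\kappa_*$ the eigenvalues are continuously labelled and, by Lemma 4.1, simple. So $r$ is analytic there, and conjugation permutes the labels by a fixed involution $\pi$. Since $r(\kappa_*)=0$, the nearby values of $r$ lie in the real $2n$-dimensional space

$$S=\{z\in\mathbb C^{2n}: z_{\pi(i)}=\bar z_i\text{ for all }i\}.$$

Orthonormal coordinates on $S$ make $r$ and $J$ real without changing $f$, $g$ or $H$. The matrix $J(\kappa_*)$ still has $2n$ independent columns. Hence, for large $k$, all $2n$ singular values of $J_k$ exceed some fixed $\nu>0$.

Put $s_k=r_k+J_kd_k$. Then $pred_k=f_k-\frac12\|s_k\|^2$, and (2) reads $J_k^Ts_k=-\mu_kd_k$. In particular, $d_k\perp\ker J_k$. Moreover, $\|J_kd_k\|^2\le q_k=-r_k^TJ_kd_k$ by (4). Therefore

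$$\nu\|s_k\|\le\mu_k\|d_k\|,\qquad \nu\|d_k\|\le\|J_kd_k\|\le\|r_k\|. \tag{10}$$

Thus $d_k\to0$ and $r(\kappa_k+d_k)=s_k+O(\|d_k\|^2)$. Using $f_k\le\Gamma_k$ and $2\,pred_k\ge(\nu^2+\mu_k)\|d_k\|^2$, we obtain

$$pred_k-ared_k\le f(\kappa_k+d_k)-\tfrac12\|s_k\|^2=O(\mu_k\|d_k\|^3+\|d_k\|^4)=o(pred_k).$$

So $\rho_k\ge\eta_2$ for all large $k$. From then on $\alpha_k=1$ and $\beta_k$ does not increase, whence $\mu_k=O(\|r_k\|)$. By (10),

$$\|r_{k+1}\|\le\|s_k\|+O(\|d_k\|^2)=O(\|r_k\|^2).$$

In particular, the residual norm is eventually at least halved at each step. Summing the remaining steps gives

$$\|\kappa_{k+1}-\kappa_*\|\le\sum_{j>k}\|d_j\|\le\frac2\nu\|r_{k+1}\|=O(\|r_k\|^2)=O(\|\kappa_k-\kappa_*\|^2).\qquad\square$$

**Remark 1.** Under the other hypotheses, $r(\kappa_*)=0$ is necessary for a superlinear rate. Indeed, Theorem 3.1 gives $g(\kappa_*)=0$, so $r(\kappa_*)$ is orthogonal to $S=J(\kappa_*)\mathbb R^m$ in the real inner product. Hence $g_k=H_ke_k+O(\|e_k\|^2)$, where $e_k=\kappa_k-\kappa_*$. If $r(\kappa_*)\ne0$, then $\mu_*=\inf_k\mu_k>0$, and (2) gives

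$$\|d_k\|\le\Big(\frac{L^2}{L^2+\mu_*}+o(1)\Big)\|e_k\|.$$

So $\|e_{k+1}\|/\|e_k\|$ stays away from zero.

**Remark 2.** The proofs above avoid three steps of [2] that do not hold as written.

- The proof of [2, Lemma 3.11] needs $f_0/(\mu_k\|d_k\|^2)\to0$ as $\mu_k\to\infty$. By (5), the denominator tends to zero.
- The contradiction argument for [2, Theorem 3.1] addresses only $\liminf\|g_k\|$.
- The proof of [2, Lemma 4.14] inverts the Gauss–Newton matrix. Near $\kappa_*$ this matrix has order $2np$ and rank $2n$, so it is singular when $p>1$.

The last example shows that Lemma 4.1 cannot be replaced by an appeal to semismoothness. Its residual does not come from a QEAP.

**Example 4.1.** Let $R:\mathbb R^2\to\mathbb R^2$ preserve the norm and send the polar angle $\varphi$ to $\varphi+\frac1{12}\sin6\varphi$. Put $\Sigma=\operatorname{diag}(1,\sqrt{15})$ and $r(\kappa)=R(\Sigma\kappa)$. Then $f(\kappa)=\frac12\|\Sigma\kappa\|^2$.

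Away from the origin, $R'$ stretches the tangential direction by $1+\frac12\cos6\varphi$ and then rotates by an angle of at most $\frac1{12}$. So $\|R'-I\|\le\frac7{12}$. Hence $r$ is Lipschitz, and its generalized Jacobians are uniformly nonsingular. It is also strongly semismooth, since it is positively homogeneous and smooth off the origin, where $r(\kappa)=J(\kappa)\kappa$. Thus all conditions in Assumptions 3.1 and 4.1 of [2] hold, with $\kappa_*=0$.

Take $\zeta_k=0$, $\eta_1=0.9$, $\delta=0.1$, $\gamma_2=2$ and $\beta_0=\mu_0=\frac58$. Define

$$z_k=2^{-k-1}\big(\sqrt3,\,(-1)^k\big)^T,$$

and start from $\kappa_0=\Sigma^{-1}z_0$. If $\Sigma\kappa_k=z_k$ and $\mu_k=\frac58$, then (2) becomes

$$\left(\frac1{16}\begin{bmatrix}13&(-1)^k3\sqrt3\\(-1)^k3\sqrt3&7\end{bmatrix}+\begin{bmatrix}5/8&0\\0&1/24\end{bmatrix}\right)\Sigma d_k=-z_k.$$

Its solution is $\Sigma d_k=z_{k+1}-z_k$, and

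$$q_k=\tfrac34\,4^{-k},\qquad pred_k=\tfrac{57}{128}\,4^{-k},\qquad ared_k=\tfrac38\,4^{-k}.$$

Hence $\rho_k=\frac{16}{19}<\eta_1$, while (3) accepts $t=1$. So $\beta_k$ doubles, $\|r_k\|$ halves, and $\mu_{k+1}=\frac58$. By induction, $\|\kappa_{k+1}\|=\frac12\|\kappa_k\|$ for all $k$, and the convergence is only linear.

## Conclusion

Both convergence theorems of [2] have been proved by short, direct arguments.

- Under Assumption 3.1, the convergence of $\{f_k\}$ and the single inequality (7) give $g_k\to0$.
- If, moreover, the iterates converge to a zero of $r$ with a Jacobian of full row rank, then the limiting eigenvalues are simple and the rate is quadratic, for any number of inputs.
- For general semismooth residuals the local assertion fails, as Example 4.1 shows.
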